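\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\begin{document}

\title{Minimax Consensus Tracking under Binary-valued Communication: Optimal Rates, and Sharp Depth Dependence on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies first-order followers that track a bounded leader over a fixed rooted network. Each link reports only whether a state plus Gaussian noise of known variance lies below a fixed threshold. The leader moves by at most $Lk^{-\gamma}$ at time $k$. An algorithm is proposed in which followers relay corrections through short, randomly timed perturbations of their own states. It uses a spanning tree, the network depth $D$, a bound on the leader and, when $\gamma<3/2$, the values $L$ and $\gamma$. Put $\lambda=\ln\max\{D,16\}$. Two cases are treated. (1) The change rate decays. The mean square error is asymptotically $O((L\lambda)^{2/3}k^{-2\gamma/3})$ for $0<\gamma<3/2$ and $O((1+L^2)\lambda/(k\ln\lambda))$ for $\gamma\ge3/2$, with constants independent of the network. In the worst case over such leaders, no protocol improves the exponent of $k$ on any network, or the order in $D$ on any tree, even with two-way links between followers. For the change rate $k^{-1-\varepsilon}$, $0<\varepsilon<1$, this improves the rate $k^{-\varepsilon}$ of Wang, Qiu, Lu and Zhao to $k^{-\min\{2(1+\varepsilon)/3,1\}}$. (2) The change rate is only bounded by $L$. On trees, the optimal steady-state error has order $(L\lambda)^{2/3}$ when $L$ is small relative to the depth.
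\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} multi-agent system (MAS) coordinates its members through local exchanges of information. A basic task is consensus tracking, in which all followers must reproduce the state of a leader that only some of them observe. Solutions based on exact neighbor states are well established \cite{RB}, and quantized exchanges have been studied in \cite{KBS} and many later works.

Binary-valued communication is the coarsest form of quantization. Zhao, Wang and Bi \cite{ZWB} reached consensus in this setting by alternating block estimation with control. Wang, Zhang and Zhao \cite{WZZ} used a recursive projection algorithm to obtain a faster rate, and An et al. \cite{An} proved the mean square rate $O(1/k)$ for controllable linear agents. These results do not involve a moving leader.

Wang, Qiu, Lu and Zhao \cite{src} introduced a time-varying leader. Their Theorem 1 gives mean square tracking of a convergent reference state when the estimation gain exceeds a threshold determined by the network. Their Theorem 2 gives at best the rate $O(k^{-\varepsilon})$ for the change rate $k^{-1-\varepsilon}$, $0<\varepsilon<1$. We know of no better rate and no lower bound for this model. For a single estimator, the balance between drift and noise is classical \cite{Dup,BS}, and recent minimax bounds appear in \cite{Kho}. These works do not say how much accuracy is lost over many links.

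For linear protocols, the growth of errors with network size has been analyzed in \cite{Bam,JO}. Nonlinear protocols have a further option, because a state can also carry a message \cite{Wit,CG}. Relaying over many noisy links is studied in information theory \cite{RS,LS}. The closest result to ours is that of Polyanskiy and Wu \cite{PW}. It implies that reliable transmission along a one-way chain of $D$ Gaussian relays needs average energy of order $\ln D$ per relay. In tracking, no energy budget is given: every signal is itself a tracking error.

This paper determines the cost of that conflict in the model of \cite{src}. The reference state is bounded and changes by at most $Lk^{-\gamma}$ at time $k$. Write $\lambda=\ln\max\{D,16\}$, where $D$ is the network depth. The contributions are the following.
\begin{enumerate}
\item On every rooted network, a relay algorithm attains the asymptotic mean square error $O((L\lambda)^{2/3}k^{-2\gamma/3})$ for $0<\gamma<3/2$, and $O((1+L^2)\lambda/(k\ln\lambda))$ for $\gamma\ge3/2$. The exponent is strictly better than that of \cite{src} for every $\varepsilon\in(0,1)$, and nonconvergent references are covered. Each follower needs its parent in a spanning tree, the depth, the noise law and a bound on the reference. For $\gamma<3/2$ it also needs $L$ and $\gamma$.
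\item Worst-case lower bounds are proved for all protocols, including nonlinear and randomized ones. The exponent of $k$ is optimal on every rooted network. The factors $\lambda^{2/3}$ and $\lambda/\ln\lambda$ are optimal on every tree, whether the links between followers are one-way or two-way.
\item For $\gamma=0$, the optimal steady-state error on trees is found up to a constant for small $L$, and up to a factor of order $\lambda^2$ for all $L$.
\end{enumerate}

Section \ref{sec:pf} states the problem. Section \ref{sec:dec} presents the algorithm and treats a decaying change rate. Section \ref{sec:bd} treats a bounded change rate, and Section \ref{sec:con} concludes. The lemmas are proved in the appendices.

\section{Problem Formulation}\label{sec:pf}
The MAS has $n$ followers and a leader, labeled $n+1$, whose state is denoted by $r(k)=x_{n+1}(k)$. For $k\ge1$,
\begin{align*}
x_i(k+1)&=x_i(k)+u_i(k),\quad i=1,\dots,n,\\
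r(k+1)&=r(k)+f(k).
\end{align*}
Let $\mathcal N_i$ be the set of neighbors of follower $i$. For $j\in\mathcal N_i$, the link $j\to i$ delivers the bit
\[
S_{ij}(k)=I_{\{x_j(k)+\xi_{ij}(k)\le B_{ij}\}},
\]
where the thresholds are known and $|B_{ij}|\le B$. No link enters the leader.

\begin{assumption}\label{a1}
Every follower can be reached from the leader by a directed path.
\end{assumption}
\begin{assumption}\label{a2}
The noises $\xi_{ij}(k)$ are independent $N(0,\sigma^2)$ variables with known distribution function $F$.
\end{assumption}
\begin{assumption}\label{a3}
The reference is deterministic. For a known $W>0$, $|r(k)|\le W$ for all $k$ and $|x_i(1)|\le W$ for all $i$.
\end{assumption}

This is the setting of \cite{src}, where $W$ is the radius of the projection. The \emph{depth} $D$ is the largest directed distance from the leader to a follower. The network is a \emph{tree} if it becomes one when directions are ignored and opposite links are identified. Put
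\[
N=\max\{D,16\},\quad \lambda=\ln N,\quad \mu=F'(B+W+1).
\]

A \emph{protocol} makes each $x_i(k)$ a measurable function of the bits received by $i$ before time $k$ and of a random seed independent of the noises. The seed may be shared. The functions may depend on the network and on all parameters, but not on the trajectory $r$.

For $\gamma\ge0$ and $L>0$, let $\mathcal X(\gamma,L)$ be the set of references that satisfy Assumption \ref{a3} and
\[
|f(k)|\le Lk^{-\gamma},\qquad k\ge1.
\]
The goal is to minimize the worst-case tracking error
\[
R(k)=\sup_{r\in\mathcal X(\gamma,L)}\ \max_{1\le i\le n}E\big(x_i(k)-r(k)\big)^2.
\]
Throughout, $C$ denotes constants that depend only on $\sigma,B,W$, and $c$ denotes absolute positive constants.

\section{The change rate of the reference state decays}\label{sec:dec}

\subsection{The relay algorithm}
Fix a shortest-path spanning tree rooted at the leader, and let $p(i)$ be the parent of $i$. Followers use only the bits from their parents. A child of the leader is called a \emph{head}.

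Only the heads estimate the leader. Each head rounds its estimate to a grid and passes the residue of the grid index to its descendants. A descendant recovers the estimate from this residue and its own rough knowledge, as in coding with side information \cite{WZ}. Estimation errors therefore do not add up along the tree. The residue travels quickly, in short bursts, and a random starting time spreads the cost of each burst over many instants.

Let $M=16N^2$, and let $\ell_*$ be the least even integer that is at least $\max\{32\ln M,100\lambda/\mu^2\}$. Then $\ell_*\le C\lambda$. Fix words $\chi_0,\dots,\chi_{M-1}\in\{-1,1\}^{\ell_*}$ with
\begin{equation}\label{code}
\textstyle\sum_t\chi_a(t)=0,\qquad \langle\chi_a,\chi_{a'}\rangle\le\ell_*/2\quad(a\ne a').
\end{equation}
To see that they exist, draw the first half of each word uniformly and let the second half be its negative. By Hoeffding's inequality, a given pair violates \eqref{code} with probability at most $e^{-\ell_*/16}\le M^{-2}$. The words are extended periodically.

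Time is divided into frames $[T_q,T_{q+1})$, with $T_1=1$. Frame $q$ consists of $N$ \emph{blocks} of length $m_q/N$, followed by $2N$ \emph{rounds}. All block and round lengths are deterministic multiples of $\ell_*$, and we require
\begin{equation}\label{growth}
m_q\le m_{q+1}\le N^2m_q.
\end{equation}
Put $\Delta_q=m_q^{-1/2}$. A round of length $\ell$ has amplitude $A=10\mu^{-1}\sqrt{\lambda/\ell}$, which is at most $1$.

Follower $i$ keeps a baseline $z_i\in[-W,W]$ and a signal $\phi_i$. To \emph{send} $a$ in a round means to set $\phi_i=A\chi_a(t)$ at the $t$th instant of that round. At all other times $\phi_i=0$. The algorithm has five steps.
\begin{enumerate}
\item Start: Set $z_i=x_i(1)$.
\item Estimation: If the bits from the parent have average $\bar S$ over some period, the corresponding estimate is the minimizer of $|F(B_{ip(i)}-y)-\bar S|$ over $y\in[-W,W]$, as in \cite{WZY,ZWB}. A head forms one estimate from all $N$ blocks and rounds it toward zero to $v_q\in\Delta_q\mathbb Z$. Every other follower forms an estimate at the end of each block. It replaces $z_i$ by this estimate if the two differ by more than $N\Delta_q$.
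\item Relay: A head draws $U$ uniformly from $\{1,\dots,N\}$ and sends $v_q/\Delta_q\bmod M$ in round $U$. At the end of a round of length $\ell$, every other follower computes
\[
Y(a)=-\frac1\ell\sum_{t=1}^{\ell}\chi_a(t)S_t,\quad 0\le a<M,
\]
from the bits $S_1,\dots,S_\ell$ of that round. The first time in the frame that $\max_aY(a)>\mu A/2$, it records a maximizer. It sends this value in the next round, if the frame has one.
\item Update: At the end of the frame, a head sets $z_i=v_q$. A follower that recorded $a$ moves $z_i$ to a nearest point of $\Delta_q(a+M\mathbb Z)$ and then projects it onto $[-W,W]$. The others keep their baselines. Frame $q+1$ begins with Step 2.
\item Control: At every time, apply
\[
u_i(k)=z_i(k+1)+\phi_i(k+1)-x_i(k).
\]
\end{enumerate}
Both $z_i(k+1)$ and $\phi_i(k+1)$ are known to follower $i$ at time $k$. Hence this is a protocol, and $x_i=z_i+\phi_i$.

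Two schedules will be used.

\emph{Schedule I}, for $0\le\gamma<3/2$. Let
\[
g(t)=\min\big\{t,\ \lambda^{1/3}(Lt^{-\gamma})^{-2/3}\big\}.
\]
Take $m_q$ to be the least multiple of $N\ell_*$ that is at least $g(T_q)$. Every round has length $m_q/N$.

\emph{Schedule II}, which does not use $L$ or $\gamma$. Take $m_q$ to be the least multiple of $N\ell_*$ that is at least $T_q$. The length of a round starting at time $t$ is the least multiple of $\ell_*$ that is at least $\alpha t$, where $\alpha=(\ln\lambda)/(8N)$.

Both schedules have $m_1=N\ell_*$, nondecreasing $m_q$, and $m_q\le2T_q$ for $q\ge2$. In Schedule I, $T_{q+1}=T_q+3m_q$. Since $g(t)/t$ is nonincreasing and at most $1$,
\[
m_{q+1}\le g(T_q)+3m_q+N\ell_*\le5m_q.
\]
In Schedule II, a round starting at $t$ is over by time $(1+\alpha)t+\ell_*$. Therefore
\begin{equation}\label{sch2}
\begin{aligned}
T_{q+1}&\le e^{2N\alpha}(T_q+m_q+2N\ell_*)\le4\lambda^{1/4}m_q,\\
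m_{q+1}&\le5\lambda^{1/4}m_q.
\end{aligned}
\end{equation}
Thus \eqref{growth} holds in both cases.

\subsection{Convergence and convergence rate}
Fix a follower $i$. Label the followers on its tree path $1,\dots,d$, so that $1$ is a head, $d=i$ and $d\le N$. The symbols $v_q$ and $U$ refer to this head.

Define $\bar r_q$ by requiring $F(B_{1,n+1}-\bar r_q)$ to equal the average of $F(B_{1,n+1}-r(t))$ over the blocks of frame $q$. It lies between the extreme values of $r$ on these blocks. The \emph{estimation error} of the head is its unrounded estimate minus $\bar r_q$. For any other follower, it is the block estimate minus the parent's baseline during that block. Let $\eta_q$ be the largest absolute estimation error on the path in frame $q$.

\begin{lemma}\label{l1}
Under Assumptions \ref{a1}--\ref{a3}, the estimation error of the head has second moment at most $C\Delta_q^2$, and $E\eta_q^4\le C(N\Delta_q)^4$. Moreover, there is an event $G_q$ with $P(G_q^c)\le CN^{-8}$ on which the following hold in frame $q$:
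\begin{enumerate}
\item $\eta_q\le N\Delta_q$;
\item each follower $j\ge2$ on the path records the head's residue;
\item each follower $j$ on the path sends only in round $U+j-1$.
\end{enumerate}
\end{lemma}

Let $\omega_q$ be the difference between the maximum and the minimum of $r$ on $[T_{q-1},T_{q+2})$.

\begin{lemma}\label{l2}
Suppose Assumptions \ref{a1}--\ref{a3} and \eqref{growth} hold. For $q\ge2$ and $k$ in frame $q+1$,
\begin{equation}\label{crude}
|z_i(k)-r(k)|\le\omega_q+11N^2\Delta_q+\eta_{q-1}+N(\eta_q+\eta_{q+1}),
\end{equation}
and
\begin{equation}\label{oracle}
E\big(x_i(k)-r(k)\big)^2\le C\Big(\omega_q^2+\frac1{m_q}+\frac{\lambda}{N\ell(k)}\Big).
\end{equation}
Here $\ell(k)$ is the length of the round containing $k$. The last term is omitted if $k$ lies in a block.
\end{lemma}

These lemmas are proved in Appendices \ref{ap1} and \ref{ap2}.

\begin{theorem}[Convergence]\label{t1}
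Suppose Assumptions \ref{a1}--\ref{a3} hold and $r(k)$ converges. Under Schedule II, $x_i(k)-r(k)\to0$ almost surely and in mean square for every $i$.
\end{theorem}
\begin{proof}
We have $\omega_q\to0$ and $m_q\ge T_q\ge2^{q-1}$. Lemma \ref{l1} gives $\sum_qE\eta_q^4<\infty$, so $\eta_q\to0$ almost surely. The amplitudes tend to zero because the round lengths tend to infinity. Now \eqref{crude} gives almost sure convergence. The errors are bounded by $2W+1$, so mean square convergence follows.
\end{proof}

\begin{theorem}[Convergence rate]\label{t2}
Suppose Assumptions \ref{a1}--\ref{a3} hold.

(i) If $0\le\gamma<3/2$, then under Schedule I, for $k\ge CN\lambda$,
\[
R(k)\le C\left[\frac{(L\lambda)^{2/3}}{k^{2\gamma/3}}+\frac{(LN\lambda)^2}{k^{2\gamma}}+\frac\lambda k\right].
\]

(ii) If $\gamma\ge3/2$, then under Schedule II, for $k\ge CN\lambda^2$,
\[
R(k)\le C(1+L^2)\frac{\lambda}{k\ln\lambda}.
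\]
\end{theorem}
\begin{proof}
Let $k\ge T_4$, so that $k$ lies in frame $q+1$ with $q\ge3$.

(i) For $s\ge2$ we have $T_{s+1}\le7T_s$. Hence $T_4\le49(1+3N\ell_*)\le CN\lambda$, $k\le49T_q$ and $k\le343T_{q-1}$. It follows that
\[
g(k)/49\le m_q\le m_{q+1}\le g(k)+N\ell_*.
\]
Frames $q-1,q,q+1$ have total length at most $9m_{q+1}$. Thus
\[
\omega_q\le9m_{q+1}LT_{q-1}^{-\gamma}\le CLk^{-\gamma}\big(g(k)+N\lambda\big).
\]
Also $N\ell(k)=m_{q+1}$. By \eqref{oracle},
\[
R(k)\le C\big[L^2k^{-2\gamma}(g(k)^2+N^2\lambda^2)+\lambda/g(k)\big].
\]
Substituting the definition of $g$ proves (i).

(ii) By \eqref{sch2}, $T_4\le100\lambda^{3/4}N\ell_*\le CN\lambda^2$ and
\[
k\le20\lambda^{1/2}m_q\le100\lambda^{3/4}m_{q-1}\le200\lambda^{3/4}T_{q-1}.
\]
Moreover, $\omega_q\le\sum_{t\ge T_{q-1}}Lt^{-3/2}\le3LT_{q-1}^{-1/2}$. Therefore
\[
\omega_q^2+1/m_q\le C(1+L^2)\lambda^{3/4}/k.
\]
If $k$ lies in a round that starts at $t$, then $k<t+\ell(k)\le2\ell(k)/\alpha$. Hence $\lambda/(N\ell(k))\le16\lambda/(k\ln\lambda)$. Since $\lambda^{3/4}\le C\lambda/\ln\lambda$, \eqref{oracle} proves (ii).
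\end{proof}

\begin{remark}
The reference in \cite[Theorem 2]{src} lies in $\mathcal X(1+\varepsilon,1)$. Theorem \ref{t2} gives it the exponent $\min\{2(1+\varepsilon)/3,1\}$, which exceeds $\varepsilon$ for all $0<\varepsilon<1$. If estimates of the neighbors are wanted, follower $i$ can use its own state, since $E(x_i(k)-x_j(k))^2\le4R(k)$.
\end{remark}

\begin{remark}
The bursts are larger than the root mean square error. The logarithmic dependence on $D$ is claimed for the second moment at each fixed time, and not for peak errors.
\end{remark}

If no spanning tree is available, the exponent alone can be reached by retuning the recursion of \cite{src}. This follows from a standard stochastic approximation argument, given in Appendix \ref{ap4}, and the resulting constant depends on the network.

\begin{proposition}\label{p1}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\gamma>0$. Let $\tau=\min\{2\gamma/3,1\}$ and $b_k=\min\{1/\max_i|\mathcal N_i|,\ bk^{-\tau}\}$. With $\Pi$ the projection onto $[-W,W]$ and $|\hat x_{ij}(1)|\le W$, set
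\begin{align*}
\hat x_{ij}(k+1)&=\Pi\big\{\hat x_{ij}(k)\\
&\qquad+\beta b_k[F(B_{ij}-\hat x_{ij}(k))-S_{ij}(k)]\big\},\\
u_i(k)&=-b_k\textstyle\sum_{j\in\mathcal N_i}[x_i(k)-\hat x_{ij}(k)].
\end{align*}
If $\beta$ and $b$ are large enough, depending on the network and on $\mu$, then $R(k)=O(k^{-\tau})$.
\end{proposition}

\subsection{Optimality}
The lower bounds apply to networks in which information must pass through a sequence of cuts.

\begin{assumption}\label{a4}
There are sets of agents
\[
\{n+1\}=V_1\subset\dots\subset V_J\subsetneq V
\]
such that $V$ contains all neighbors of its members. Among the links within $V$, let $\mathcal E_s$ consist of those with exactly one endpoint in $V_s$, in either direction. The sets $\mathcal E_1,\dots,\mathcal E_J$ are pairwise disjoint and have at most $w$ elements each.
\end{assumption}

\begin{remark}\label{rcut}
Every rooted network satisfies Assumption \ref{a4} with $J=1$ and $w$ equal to the number of links leaving the leader. Every tree satisfies it with $J=D$ and $w=2$. Indeed, let $V$ consist of the leader and the branch containing a deepest follower. Let $V_s$ be the leader's component in $V$ after the $s$th edge on the path to that follower is removed.
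\end{remark}

Put $\lambda_J=\ln\max\{J,16\}$. The next lemma says that the followers cannot tell two references apart unless enough tracking error has been spent beforehand. It is proved in Appendix \ref{ap3}.

\begin{lemma}\label{l3}
Suppose Assumptions \ref{a1}--\ref{a4} hold, and fix any protocol. Let $r^0,r^1\in\mathcal X(\gamma,L)$, $\rho=r^1-r^0$ and $1\le T<K$. If $\rho(K)\neq0$,
\[
w\sum_{t<T}\rho(t)^2\le\frac{\sigma^2}2\quad\text{and}\quad\rho(K)^2\ge512R(K),
\]
then
\begin{equation}\label{energy}
\sum_{t=T}^{K-1}\big[16R(t)+\rho(t)^2\big]\ge\frac{\sigma^2\lambda_J}{5w}.
\end{equation}
\end{lemma}

\begin{theorem}[Lower bound]\label{t3}
Under Assumptions \ref{a1}--\ref{a4}, every protocol satisfies
\begin{align*}
\limsup_{k\to\infty}k^{2\gamma/3}R(k)&\ge c\Big(\frac{\sigma^2L\lambda_J}{w}\Big)^{2/3},&&0<\gamma<\tfrac32,\\
\limsup_{k\to\infty}kR(k)&\ge c\,\frac{\sigma^2\lambda_J}{w\ln\lambda_J},&&\gamma\ge\tfrac32.
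\end{align*}
\end{theorem}
\begin{proof}
In each case we may assume that the upper limit is finite. Let $\Lambda$ be any larger number, and take $r^0\equiv0$.

Suppose $0<\gamma<3/2$. For large $K$, put
\[
\delta^2=512\Lambda K^{-2\gamma/3},\quad m=\lceil\delta K^\gamma/L\rceil,\quad T=K-m.
\]
Then $m\to\infty$ and $m=o(K)$. Define
\begin{equation}\label{ramp}
r^1(t)=\delta\min\{1,(t-T)_+/m\}.
\end{equation}
For large $K$ this reference lies in $\mathcal X(\gamma,L)$, and Lemma \ref{l3} applies. The left side of \eqref{energy} is at most $(528+o(1))\Lambda mK^{-2\gamma/3}$. Letting $K\to\infty$ gives
\[
528\sqrt{512}\,\Lambda^{3/2}/L\ge\sigma^2\lambda_J/(5w),
\]
which is the first bound.

Suppose $\gamma\ge3/2$. Put $y=w\Lambda/\sigma^2$, and take
\[
r^1\equiv\sqrt{512\Lambda/K},\qquad T=\lceil K/(2+1024y)\rceil.
\]
The hypotheses of Lemma \ref{l3} hold for large $K$. Using $R(t)\le\Lambda/t$ in \eqref{energy} and letting $K\to\infty$, we obtain
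\[
y\,[512+16\ln(2+1024y)]\ge\lambda_J/5.
\]
If $y\le\lambda_J$, the bracket is at most an absolute multiple of $\ln\lambda_J$, because $\ln\lambda_J\ge1$. Thus $y\ge c\lambda_J/\ln\lambda_J$. The same conclusion is immediate if $y>\lambda_J$.
\end{proof}

Theorems \ref{t2} and \ref{t3}, together with Remark \ref{rcut}, give the main result.

\begin{corollary}\label{c1}
Under Assumptions \ref{a1}--\ref{a3} and for $\gamma>0$, the best possible decay exponent of $R(k)$ is $\tau=\min\{2\gamma/3,1\}$. On every tree of depth $D$,
\[
\inf_{\rm protocols}\limsup_{k\to\infty}k^{\tau}R(k)\asymp
\begin{cases}(L\lambda)^{2/3},&0<\gamma<3/2,\\ \lambda/\ln\lambda,&\gamma\ge3/2.\end{cases}
\]
The implied constants depend only on $\sigma,B,W$ and, in the second case, on $L$.
\end{corollary}

\section{The change rate of the reference state is bounded}\label{sec:bd}
We now take $\gamma=0$, so that only $|f(k)|\le L$ is known. Theorem 3 of \cite{src} bounds the steady-state error in this case under a condition on the gains. That bound involves the number of followers and spectral quantities of the network. The bounds below involve only the depth and the cuts.

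\begin{theorem}\label{t4}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\gamma=0$. Under Schedule I,
\[
\limsup_{k\to\infty}R(k)\le C\min\big\{1,\ (L\lambda)^{2/3}+(LN\lambda)^2\big\}.
\]
If Assumption \ref{a4} also holds, every protocol satisfies
\[
\limsup_{k\to\infty}R(k)\ge c\min\Big\{W^2,\ \Big(\frac{\sigma^2L\lambda_J}w\Big)^{2/3}+(LJ)^2\Big\}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from Theorem \ref{t2}(i) and $R(k)\le(2W+1)^2$.

For the lower bound, take a follower in $V\setminus V_J$. Every path to it from the leader meets each $\mathcal E_s$, and so has length at least $J$. Its state at time $K$ therefore depends on $r$ only up to time $K-J$. Consider two references that vanish up to that time and then move linearly to $\pm\min\{LJ,W\}$ at time $K$. They show that $R(K)\ge\min\{LJ,W\}^2$ for $K>J$.

Let $\Lambda>\limsup_kR(k)$ and $\delta^2=512\Lambda$. If $\delta>W$, then $\Lambda>W^2/512$. Otherwise the preceding bound forces $\Lambda>(LJ)^2$, and hence $m=\lceil\delta/L\rceil\le2\delta/L$. Apply Lemma \ref{l3} for large $K$, with $T=K-m$, $r^0\equiv0$ and the reference \eqref{ramp}. It gives $528\Lambda m\ge\sigma^2\lambda_J/(5w)$, so $\Lambda\ge c(\sigma^2L\lambda_J/w)^{2/3}$. Combining these estimates proves the theorem.
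\end{proof}

\begin{remark}
On trees, the optimal steady-state error thus has order $(L\lambda)^{2/3}$ whenever $L\le N^{-3/2}\lambda^{-1}$. For larger $L$, the two bounds differ by a factor of at most $C\lambda^2$. We have not closed this gap.
\end{remark}

\section{Conclusions}\label{sec:con}
This paper has determined the optimal worst-case mean square rate of consensus tracking under binary-valued communication, for bounded references whose change rate is at most $Lk^{-\gamma}$ with $\gamma>0$. On trees it has also determined the order of the dependence on depth. That dependence is unbounded for every protocol, but it is at most logarithmic when followers use their states to relay corrections. The best dependence on networks with many parallel paths, and the case of switching topologies, remain open.

\appendices

\section{Proof of Lemma \ref{l1}}\label{ap1}
Condition on the seed and on the past at the start of a block or round. The parent's states during that period are then determined, so the bits received from it are independent. The same holds for a head over all $N$ blocks, because $r$ is deterministic.

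The map $y\mapsto F(B_{jp(j)}-y)$ has slope at most $-\mu$ on $[-W-1,W+1]$. Its value at an estimate is the projection of $\bar S$ onto the image of $[-W,W]$, and this image contains the conditional mean of $\bar S$. By Hoeffding's inequality, an estimation error $e$ based on $\ell$ bits satisfies
\[
P(|e|>y)\le2\exp(-2\mu^2\ell y^2).
\]
Taking $\ell=m_q$ gives the claim for the head. There are at most $N^2$ errors on the path, each with $\ell\ge m_q/N$. Therefore
\begin{align*}
E\eta_q^4&\le N^2\cdot C(N/m_q)^2=C(N\Delta_q)^4,\\
P(\eta_q>N\Delta_q)&\le2N^2e^{-2\mu^2N}\le CN^{-8}.
\end{align*}

In a round of length $\ell$, the probability that $Y(a)$ differs from its conditional mean by at least $\mu A/4$ is at most
\[
2\exp(-\ell\mu^2A^2/8)=2N^{-25/2}.
\]
The path has at most $N\cdot2N\cdot M=32N^4$ such statistics in the frame. Let $G_q$ be the event that none of them deviates this much and that $\eta_q\le N\Delta_q$. Then $P(G_q^c)\le CN^{-8}$.

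It remains to compute the conditional means. Baselines are constant during the rounds. If the parent is silent, \eqref{code} shows that every $Y(a)$ has mean zero, so nothing is recorded on $G_q$. Suppose the parent has baseline $z$ and sends $a'$. Since $\chi_{a'}(t)=\pm1$,
\[
F\big(B_{jp(j)}-z-A\chi_{a'}(t)\big)=\bar F-\kappa\chi_{a'}(t)
\]
for constants $\bar F$ and $\kappa\ge\mu A$. Hence $Y(a')$ has mean $\kappa$, and every other $Y(a)$ has mean at most $\kappa/2$. On $G_q$, for $a\ne a'$,
\[
Y(a')>\kappa-\mu A/4\ge\kappa/2+\mu A/4>Y(a),
\]
and $Y(a')>\mu A/2$. By induction along the path, follower $j\ge2$ records the head's residue at the end of round $U+j-2$. It sends that residue in round $U+j-1\le2N-1$ and in no other round. \hfill$\square$

\section{Proof of Lemma \ref{l2}}\label{ap2}
Let $z_j^h$ be the baseline of follower $j$ after block $h$ of frame $q$, with $h=0$ denoting the start of the frame. Whether or not a replacement occurs, the baseline ends within $N\Delta_q$ of the block estimate. Thus
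\begin{equation}\label{step}
|z_j^h-z_{j-1}^{h-1}|\le N\Delta_q+\eta_q,\qquad j\ge2.
\end{equation}
The head's baseline equals $v_{q-1}$ throughout frame $q$. Applying \eqref{step} $j-1$ times gives
\begin{equation}\label{reset}
|z_j^N-v_{q-1}|\le N^2\Delta_q+N\eta_q.
\end{equation}
This holds whatever errors occurred in earlier frames.

Step 4 moves the baseline of a follower $j\ge2$ by at most $M\Delta_q/2=8N^2\Delta_q$. Also $|v_s-\bar r_s|\le\Delta_s+\eta_s$ for every $s$, and $\Delta_{q+1}\le\Delta_q\le\Delta_{q-1}\le N\Delta_q$ by \eqref{growth}. So at the start of frame $q+1$,
\[
\max_j|z_j-r(k)|\le\omega_q+10N^2\Delta_q+\eta_{q-1}+N\eta_q.
\]
By \eqref{step} for frame $q+1$, its blocks increase this maximum by at most $N^2\Delta_{q+1}+N\eta_{q+1}$. This proves \eqref{crude}. Together with Lemma \ref{l1}, it gives
\begin{equation}\label{four}
\big(E(z_i(k)-r(k))^4\big)^{1/4}\le\omega_q+CN^2\Delta_q.
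\end{equation}

We claim that
\begin{equation}\label{base}
E(z_i(k)-r(k))^2\le C(\omega_q^2+\Delta_q^2).
\end{equation}
If $\omega_q>N^2\Delta_q$, this follows from \eqref{four}. Suppose $\omega_q\le N^2\Delta_q$, and let $G=G_{q-1}\cap G_q\cap G_{q+1}$. On $G$,
\[
|v_{q-1}-v_q|\le\omega_q+2N\Delta_{q-1}+2N\Delta_q\le5N^2\Delta_q.
\]
By \eqref{reset}, $|z_j^N-v_q|\le7N^2\Delta_q<M\Delta_q/2$. Every follower $j\ge2$ has recorded the correct residue, so Step 4 sets all baselines on the path to exactly $v_q$. Since $\eta_{q+1}\le N\Delta_{q+1}$, no replacement occurs in frame $q+1$. Hence $z_i(k)=v_q$ on $G$.

By Lemma \ref{l1}, $E(v_q-r(k))^2\le C(\omega_q^2+\Delta_q^2)$. By \eqref{four} and the Cauchy--Schwarz inequality, the contribution of $G^c$ is at most
\[
CN^4\Delta_q^2\,P(G^c)^{1/2}\le C\Delta_q^2.
\]
This proves \eqref{base}.

Finally, suppose $k$ lies in a round. On $G_{q+1}$, follower $i$ sends in this round for at most one value of $U$. Thus
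\[
E\phi_i(k)^2\le\frac{100\lambda}{\mu^2\ell(k)}\Big(\frac1N+CN^{-8}\Big).
\]
Since $x_i=z_i+\phi_i$, this and \eqref{base} give \eqref{oracle}. \hfill$\square$

\section{Proof of Lemma \ref{l3}}\label{ap3}
The agents in $V$ are not influenced by the others, so we discard the others. Fix $i^*\in V\setminus V_J$. Call $s$ \emph{interior} if it is even and $2\le s\le J-1$. There are $J'=\lfloor(J-1)/2\rfloor$ interior indices. Put
\[
\Sigma=\frac w{\sigma^2}\sum_{t=T}^{K-1}\big[16R(t)+\rho(t)^2\big].
\]
We may assume that $\Sigma<\infty$, and must show that $\Sigma\ge\lambda_J/5$.

We use the chain rule, convexity and data processing for the Kullback--Leibler divergence $\KL$, and Pinsker's inequality $2\,\mathrm{TV}^2\le\KL$. Thresholding cannot increase the divergence between two Gaussian laws. Hence the bits generated on a link by states $x$ and $x'$ have divergence at most
\begin{equation}\label{gauss}
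(x-x')^2/(2\sigma^2).
\end{equation}

\emph{Step 1: Fixing the past.}
Let $H$ consist of the seed and all bits before time $T$. Given the same seed and earlier bits, the followers have the same states under $r^0$ and $r^1$. Only the bits on the at most $w$ links leaving the leader then have different laws. By \eqref{gauss}, the two laws of $H$ have divergence at most $1/4$, so their total variation distance is less than $1/2$.

For $\vartheta\in\{0,1\}$, Markov's inequality shows that the following both hold with probability at least $3/4$ under $r^\vartheta$:
\begin{equation}\label{final}
E_\vartheta\big[(x_{i^*}(K)-r^\vartheta(K))^2\mid H\big]\le8R(K),
\end{equation}
\begin{multline}\label{cost}
\sum_{s\ {\rm interior}}\ \sum_{(j\to i)\in\mathcal E_s}\ \sum_{t=T}^{K-1}E_\vartheta\big[(x_j(t)-r^\vartheta(t))^2\mid H\big]\\
\le8J'w\sum_{t=T}^{K-1}R(t).
\end{multline}
Consequently, some value of $H$ satisfies both inequalities for both values of $\vartheta$. Fix it. Let $P_\vartheta$ be the resulting law of the finite array of bits at times $T,\dots,K-1$. Each follower's state is now a deterministic function of the bits it receives.

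Consider the test that selects the value $r^\vartheta(K)$ nearest to $x_{i^*}(K)$. By \eqref{final}, its error probability under each $P_\vartheta$ is at most $32R(K)/\rho(K)^2\le1/16$. Thus $\mathrm{TV}(P_0,P_1)\ge7/8$. On the other hand, $\KL(P_1\|P_0)\le\Sigma/2$ by \eqref{gauss}. Pinsker's inequality gives
\begin{equation}\label{three}
\Sigma\ge3.
\end{equation}

\emph{Step 2: The posterior at a cut.}
Give $\vartheta$ the uniform prior, and write $P$ and $E$ for the mixture. Let $\mathcal D_s$ be generated by the bits on links having an endpoint outside $V_s$, and put $\pi_s=P(\vartheta=1\mid\mathcal D_s)$. The fields $\mathcal D_s$ decrease in $s$. Orthogonality of martingale increments gives
\begin{equation}\label{mart}
\sum_{s\ {\rm interior}}E(\pi_{s-1}-\pi_{s+1})^2\le\frac14.
\end{equation}

We claim that $\pi_s$ depends only on the bits on $\mathcal E_s$. The probability of an array factors as $\prod_j\psi_j$, where $\psi_j$ is the product of the conditional probabilities of the bits on links leaving $j$. The factor $\psi_j$ is positive and involves only links incident to $j$. Only $\psi_{n+1}$ depends on $\vartheta$. Sum over the bits on links inside $V_s$. The factors with $j\notin V_s$ involve neither these bits nor $\vartheta$, and so cancel from the posterior. What remains depends only on $\vartheta$ and the bits on $\mathcal E_s$, which proves the claim.

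The test in Step 1 is $\mathcal D_s$-measurable for every $s$. Hence $E\min\{\pi_s,1-\pi_s\}\le1/16$. It follows that
\begin{align*}
P_0(\pi_s>1/3)&=2E\big[(1-\pi_s)I_{\{\pi_s>1/3\}}\big]\\
&\le4E\min\{\pi_s,1-\pi_s\}\le1/4.
\end{align*}
By symmetry, $P_1(\pi_s<2/3)\le1/4$.

\emph{Step 3: Joining two runs at a cut.}
This step is a quantitative form of the cut-and-paste principle of communication complexity \cite{BJKS}. Fix an interior $s$. Take independent runs with laws $P_0$ and $P_1$, and denote their states by $x^0$ and $x^1$. Form a hybrid array from the bits received inside $V_s$ in run $0$ and the bits received outside $V_s$ in run $1$. Let $Q_s$ be its law. Write $o(j)=0$ for $j\in V_s$ and $o(j)=1$ otherwise.

Given the pasts of both runs, the hybrid bits at time $t$ are independent, and the bit on $j\to i$ is generated by the state $x_j^{o(i)}(t)$. Under $P_0$, conditioned on the hybrid past, this bit would be generated by $x_j^{o(j)}(t)$. The reason is that the state of a follower depends only on what it has received, and the leader lies in $V_s$. The two generating states coincide unless the link lies in $\mathcal E_s$. The chain rule, convexity and \eqref{gauss} therefore give
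\[
\KL(Q_s\|P_0)\le\frac1{2\sigma^2}\sum_{(j\to i)\in\mathcal E_s}\sum_{t=T}^{K-1}E\big(x_j^0(t)-x_j^1(t)\big)^2.
\]
Use $(x_j^0-x_j^1)^2\le3[(x_j^0-r^0)^2+\rho^2+(x_j^1-r^1)^2]$ and \eqref{cost} to obtain
\begin{equation}\label{klsum}
\sum_{s\ {\rm interior}}\KL(Q_s\|P_0)\le\tfrac32J'\Sigma.
\end{equation}

\emph{Step 4: Summing over the cuts.}
Since the cuts are disjoint, the links of $\mathcal E_{s-1}$ lie inside $V_s$, and those of $\mathcal E_{s+1}$ lie outside $V_s$. Under $Q_s$, the variables $\pi_{s-1}$ and $\pi_{s+1}$ are therefore independent, with their laws under $P_0$ and $P_1$, respectively. By Step 2, the event
\[
\Omega_s=\{\pi_{s-1}\le1/3,\ \pi_{s+1}\ge2/3\}
\]
has $Q_s(\Omega_s)\ge9/16>1/2$. Data processing gives
\[
\KL(Q_s\|P_0)\ge\tfrac12\ln\big(1/P_0(\Omega_s)\big)-\ln2.
\]
Hence
\[
E(\pi_{s-1}-\pi_{s+1})^2\ge\frac{P_0(\Omega_s)}{18}\ge\frac1{72}e^{-2\KL(Q_s\|P_0)}.
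\]
By \eqref{mart}, \eqref{klsum} and Jensen's inequality, $J'\le18e^{3\Sigma}$. This is also true when $J'=0$. Since $J\le2J'+2$, \eqref{three} yields
\[
\max\{J,16\}\le38e^{3\Sigma}\le e^{5\Sigma}.
\]
This proves the lemma. \hfill$\square$

\section{Proof of Proposition \ref{p1}}\label{ap4}
Each state update is a convex combination, so all states and estimates stay in $[-W,W]$. Let $e$ be the vector of the errors $x_i-r$, and let $\theta$ be the vector of the errors $\hat x_{ij}-x_j$. Then
\[
e(k+1)=e(k)-b_k\mathcal L_0e(k)+b_k\mathcal M\theta(k)-f(k)\mathbf 1.
\]
Here $\mathcal M$ is a fixed matrix and $\mathcal L_0$ is the follower block of the Laplacian. By Assumption \ref{a1}, $-\mathcal L_0$ is Hurwitz. Choose $Z>0$ with $Z\mathcal L_0+\mathcal L_0^TZ=2I$.

Put $u_{n+1}=f$. Nonexpansiveness of $\Pi$ and the mean value theorem give
\begin{multline*}
E[\theta_{ij}(k+1)^2\mid{\rm past}]\le(1-2\beta\mu b_k)\theta_{ij}^2\\
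+2|\theta_{ij}||u_j|+O(b_k^2+f^2),
\end{multline*}
where the variables on the right are taken at time $k$. Also $|u_j|\le K_0b_k(|e|+|\theta|)+|f|$ for a constant $K_0$ determined by the network. Thus $\Phi=e^TZe+|\theta|^2$ satisfies
\begin{multline*}
E[\Phi(k+1)\mid{\rm past}]\le\Phi+K_1|f|\sqrt\Phi+O(b_k^2+f^2)\\
-b_k\big[2|e|^2+2\beta\mu|\theta|^2-K_1|\theta|(|e|+|\theta|)\big],
\end{multline*}
with $K_1$ independent of $\beta$ and $b$. For large $\beta$, the bracket is at least $2\nu\Phi$, where $\nu>0$ depends only on the network. Next,
\[
K_1|f|\sqrt\Phi\le\nu b_k\Phi+K_1^2f^2/(4\nu b_k),
\]
and $f^2/b_k=O(k^{-2\tau})$ because $3\tau\le2\gamma$. For large $k$, uniformly over $\mathcal X(\gamma,L)$,
\[
E\Phi(k+1)\le(1-\nu bk^{-\tau})E\Phi(k)+O(k^{-2\tau}).
\]
If $\nu b>1$, induction using $(k+1)^{-\tau}\ge k^{-\tau}-k^{-2\tau}$ gives $E\Phi(k)=O(k^{-\tau})$. \hfill$\square$

\begin{thebibliography}{99}
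\bibitem{RB} W. Ren and R. W. Beard, \emph{Distributed Consensus in Multi-vehicle Cooperative Control}. Springer, 2008.
\bibitem{KBS} A. Kashyap, T. Ba\c{s}ar, and R. Srikant, ``Quantized consensus,'' \emph{Automatica}, vol. 43, 2007.
\bibitem{ZWB} Y. Zhao, T. Wang, and W. Bi, ``Consensus protocol for multiagent systems with undirected topologies and binary-valued communications,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{WZZ} T. Wang, H. Zhang, and Y. Zhao, ``Consensus of multi-agent systems under binary-valued measurements and recursive projection algorithm,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020.
\bibitem{An} R. An, Y. Wang, Y. Zhao, and J.-F. Zhang, ``One-bit consensus of controllable linear multi-agent systems with communication noises,'' arXiv:2503.10062.
\bibitem{src} T. Wang, Z. Qiu, X. Lu, and Y. Zhao, ``Consensus tracking control of multi-agent systems with a time-varying reference state under binary-valued communication,'' arXiv:2503.15955.
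\bibitem{Dup} V. Dupa\v{c}, ``A dynamic stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{BS} E. Belitser and P. Serra, ``Online tracking of a predictable drifting parameter of a time series,'' arXiv:1306.0325.
\bibitem{Kho} S. Khodadadian, ``Stochastic tracking of drifting affine fixed points,'' arXiv:2610.25699.
\bibitem{Bam} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{JO} A. Jadbabaie and A. Olshevsky, ``Scaling laws for consensus protocols subject to noise,'' arXiv:1508.00036.
\bibitem{Wit} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol. 6, 1968.
\bibitem{CG} G. Chen and D. G\"und\"uz, ``The control plant as a communication channel: Implicit communication for decentralized LQG control,'' arXiv:2605.01903.
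\bibitem{RS} S. Rajagopalan and L. Schulman, ``A coding theorem for distributed computation,'' in \emph{Proc. ACM STOC}, 1994.
\bibitem{LS} Y. H. Ling and J. Scarlett, ``Simple coding techniques for many-hop relaying,'' arXiv:2112.07120.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Dissipation of information in channels with input constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{WZ} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, 1976.
\bibitem{WZY} L. Y. Wang, J.-F. Zhang, and G. G. Yin, ``System identification using binary sensors,'' \emph{IEEE Trans. Autom. Control}, vol. 48, 2003.
\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 68, 2004.
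\end{thebibliography}
\end{document}
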